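# Proximity Functions for K-means with Arbitrary Centroids: Bounded Summaries Force the Bregman Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic mean is an optimal centroid only for proximity functions generated by a convex function. The usual reason for insisting on the mean is that it is cheap to maintain. We show that cheapness alone forces the same form. Consider a continuous proximity function on a path-connected metric space which vanishes on the diagonal and is small only near it. We prove that optimal centroids, when they exist, can be maintained with $r$ real numbers depending continuously on the data if and only if the function is a Bregman divergence, with subgradients, of $r$ continuous features. We assume neither differentiability nor a formula for the centroid, and asymptotically optimal centroids already force the conclusion. On a compact space we also treat arbitrary deterministic summaries. If $\rho$ is the least number of features, then $\varepsilon$-optimal centroids take between $\frac{\rho}{2}\log_2\frac1\varepsilon$ and $\rho\log_2\frac1\varepsilon$ bits, up to additive constants. If no finite number of features suffices, then $O(\log\frac1\varepsilon)$ bits are not enough.

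## 1. Introduction

K-means alternates between assigning points to centroids and recomputing the centroids. Its objective cannot increase as long as each centroid minimizes the total distance within its cluster. Wu, Xiong, Chen and Zhou [19] determined the distances on $\mathbb R^d$ for which the arithmetic mean has this property. Under differentiability assumptions, they are the functions
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$$
with $\phi$ convex, which they call K-means distances. Later work removed the differentiability assumptions and allowed the mean of a prescribed feature map [1, 10].

These results fix the form of the centroid in advance. In [19], the restriction to the mean is justified mainly by computational efficiency: a cluster can be replaced by its size and its sum, and more points can be added later. This leaves open which distances admit *some* centroid with this advantage. The information stored for such a centroid need not be a sum, and the centroid need not have a closed form.

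In this paper, we answer the question for continuous distances that are small only near the diagonal. The answer is governed by one number, the rank $\rho$ of the distance, which is the least number of features in which it has the Bregman form. On a path-connected space, $\rho$ is exactly the least dimension of continuous summaries that work for all cluster sizes. This remains so if the summaries are allowed an error that tends to zero (Theorem 1). On a connected open subset of $\mathbb R^d$ where centroids exist, we have $\rho\ge d$, with equality only for K-means distances after a change of coordinates (Theorem 2). The theorem of [19] follows as a special case.

In addition, we bound the size of a summary in two further ways. On such an open set, if the distance is locally Lipschitz in the data point, a continuous summary that computes the centroid exactly for $n$ stored points needs at least $\min(\rho,n)$ real numbers (Theorem 3). On a compact space, we drop continuity of the summary and count bits. Then $O(\log\frac1\varepsilon)$ bits give accuracy $\varepsilon$ if and only if $\rho$ is finite (Theorem 4).

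## 2. The Feature K-means Distance

In this section, we characterize the distances whose centroids have continuous summaries of bounded dimension. Throughout, $X$ is a nonempty metric space.

**Definition 1.** *A distance function is a continuous map $F:X\times X\to[0,\infty)$ such that, for each $x$, we have $F(x,x)=0$, and $F(x,y_j)\to0$ implies $y_j\to x$.*

On a compact space, the last condition just says that $F(x,y)>0$ for $y\ne x$. It also holds for positive powers of norms, and for $D_\phi$ when $\phi$ is differentiable and strictly convex on an open convex set. Symmetry is not required.

A *cluster* $C$ is a finite nonempty multiset in $X$. We write $A+B$ for the union of multisets, and regard tuples as multisets when convenient. The cost of $y$ for $C$ and its *excess* are
$$J_C(y)=\sum_{x\in C}F(x,y),\qquad e(C,y)=\frac{J_C(y)-\inf_X J_C}{|C|}.$$
A *centroid rule* $c$ assigns to every cluster $C$ a minimizer $c(C)$ of $J_C$. Thus $F$ fits K-means, in the sense of [19], when the update phase uses $c$.

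**Definition 2.** *Let $E\subset X$. An $n$-point summary on $E$ consists of a map $\sigma$ defined on $E^n$ and a decoder $\omega$. Given $\sigma(A)$ and any finite multiset $B$ in $E$, the decoder returns a point $\omega(\sigma(A),B)\in X$.*

- *The error of the summary is $\sup_{A,B}e\big(A+B,\omega(\sigma(A),B)\big)$.*
- *It computes the rule $c$ if $\omega(\sigma(A),B)=c(A+B)$ for all $A$ and $B$.*
- *It is $r$-dimensional if $\sigma$ is a continuous map into $\mathbb R^r$.*

The decoder is unrestricted: it knows $n$, sees all of $B$, and may be discontinuous. Any one-pass algorithm that updates a counter and a state in $\mathbb R^r$ continuously yields $r$-dimensional summaries. Some condition on $\sigma$ is needed, since a single real number can encode any finite subset of $\mathbb R^d$. Section 3.2 replaces continuity by a bound on the number of bits.

**Definition 3.** *We call $F$ a K-means distance with $r$ features if there are continuous maps $T,\eta:X\to\mathbb R^r$ and a convex function $\Phi:\mathbb R^r\to(-\infty,\infty]$, finite on $T(X)$, such that $\eta(y)$ is a subgradient of $\Phi$ at $Ty$ for every $y$, and*
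$$F(x,y)=\Phi(Tx)-\Phi(Ty)-\langle\eta(y),Tx-Ty\rangle.\tag{1}$$

The number of features can be read off from $F$. Fix $o\in X$ and put
$$R(x,y)=F(x,y)-F(x,o)-F(o,y).$$
The *rank* $\rho\in\{0,1,\dots,\infty\}$ of $F$ is the supremum of the sizes of the nonsingular square matrices $(R(x_i,y_j))_{i,j}$.

**Lemma 1.** *A distance function is a K-means distance with $r$ features if and only if $\rho\le r$. In that case, there are continuous functions $a,b$ with*
$$F(x,y)=a(x)+b(y)-\langle Tx,\eta(y)\rangle.\tag{2}$$

*Proof:* Equation (1) gives $R(x,y)=-\langle Tx-To,\eta(y)-\eta(o)\rangle$, so $\rho\le r$.

Conversely, let $\rho\le r$ and take a nonsingular matrix $G=(R(x_i,y_j))$ of size $\rho$. Bordering it with any $x$ and $y$ gives a singular matrix. Hence
$$R(x,y)=\sum_{i,j}R(x,y_j)\,(G^{-1})_{ji}\,R(x_i,y).$$
This is Equation (2) with $a=F(\cdot,o)$, $b=F(o,\cdot)$ and continuous maps $T,\eta$, padded with zeros if $\rho<r$. Define
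$$\Phi(u)=\sup_{y\in X}\big(\langle u,\eta(y)\rangle-b(y)\big).$$
At $u=Tx$, the expression in parentheses equals $a(x)-F(x,y)$, which is largest at $y=x$. So $\Phi(Tx)=a(x)$, the vector $\eta(x)$ is a subgradient at $Tx$, and $b(x)=\langle Tx,\eta(x)\rangle-\Phi(Tx)$. Substituting these in Equation (2) gives Equation (1). □

For $A,A'\in X^n$, write
$$\delta_{A,A'}=(J_A-J_{A'})/n.$$
The next lemma is the main step. A summary is asked only for a good centroid, yet it must nearly determine the whole cost function, up to an additive constant.

**Lemma 2.** *Let $E\subset X$ be compact, let $y,z\in E$, and let $U,U'$ be neighborhoods of $y,z$ in $X$. There is a constant $\Gamma$, depending only on these data and $F$, with the following property.*

*Let $n\ge1$, $\varepsilon\in[0,1]$ and $A,A'\in E^n$. Suppose that for every multiset $B$ of copies of $y$ and $z$, some point has excess at most $\varepsilon$ for both $A+B$ and $A'+B$. Then*
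$$\inf_U\delta_{A,A'}-\sup_{U'}\delta_{A,A'}\le\Gamma\big(\sqrt\varepsilon+1/n\big).$$

*Proof:* Shrinking $U$ and $U'$ only strengthens the claim. We may therefore assume that one constant $M$ bounds $F$ on $E\times E$, bounds $F(z,\cdot)$ on $U$, and bounds $F(y,\cdot)$ on $U'$. By Definition 1, there is $L\ge1$ such that $LF(y,\cdot)>M$ outside $U$ and $LF(z,\cdot)>M$ outside $U'$.

Fix an integer $m$ with $1\le m\le n$. Put $q=\lceil Ln/m\rceil$ and $\ell=mq/n$, so that $L\le\ell\le L+1$. For $s\in[0,1]$, define
$$h=J_A/n,\qquad h'=J_{A'}/n,\qquad g_s=\ell\big((1-s)F(y,\cdot)+sF(z,\cdot)\big),$$
$$P(s)=\inf_X(g_s+h),\qquad Q(s)=\inf_X(g_s+h'),\qquad W(s)=\inf_X\Big(g_s+\frac{h+h'}2\Big).$$
At $s=0$, each of the three functions being minimized is at most $M$ at $y$ and exceeds $M$ outside $U$. So these infima may be taken over $U$. Likewise, at $s=1$ they may be taken over $U'$. With $\Delta=P-Q$, it follows that
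$$\Delta(0)\ge\inf_U\delta_{A,A'},\qquad\Delta(1)\le\sup_{U'}\delta_{A,A'}.\tag{3}$$
Since $g_s\le g_0+s\ell M$ on $U$ and $g_{1-s}\le g_1+s\ell M$ on $U'$, we also have
$$W(s)\le W(0)+s\ell M,\qquad W(1-s)\le W(1)+s\ell M.\tag{4}$$

Let $s_j=j/m$. The function $ng_{s_j}$ is the cost of $(m-j)q$ copies of $y$ and $jq$ copies of $z$. Take these points as $B$, so that $A+B$ has $n(1+\ell)$ points. Evaluating at the point given by the hypothesis, we obtain
$$2W(s_j)\le P(s_j)+Q(s_j)+2(L+2)\varepsilon.\tag{5}$$
For the midpoint $t_j=(s_{j-1}+s_j)/2$, we have $2g_{t_j}=g_{s_{j-1}}+g_{s_j}$. Therefore, using Inequality (5) in the second line,
$$\begin{aligned}2W(t_j)&\ge P(s_{j-1})+Q(s_j)\\&\ge W(s_{j-1})+W(s_j)-2(L+2)\varepsilon+\tfrac12\big(\Delta(s_{j-1})-\Delta(s_j)\big).\end{aligned}$$
Let $v_i=W(\frac i{2m})-W(\frac{i-1}{2m})$ for $1\le i\le 2m$. The last display says that
$$\Delta(s_{j-1})-\Delta(s_j)\le2(v_{2j-1}-v_{2j})+4(L+2)\varepsilon.$$
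The function $W$ is an infimum of affine functions of $s$, so it is concave and $v_1\ge\dots\ge v_{2m}$. Together with Inequality (4), this gives
$$\sum_{j=1}^m(v_{2j-1}-v_{2j})\le v_1-v_{2m}\le \ell M/m.$$
Summing over $j$, we get
$$\Delta(0)-\Delta(1)\le\frac{2(L+1)M}{m}+4(L+2)m\varepsilon.$$
Choose $m=\min(n,\lceil\varepsilon^{-1/2}\rceil)$, with $m=n$ if $\varepsilon=0$. Then $1/m\le\sqrt\varepsilon+1/n$ and $m\varepsilon\le2\sqrt\varepsilon$. The claim now follows from Inequality (3). □

**Lemma 3.** *If an $n$-point summary on $X$ computes a centroid rule and $\sigma(A)=\sigma(A')$, then $\delta_{A,A'}$ is constant.*

*Proof:* We have $c(A+B)=c(A'+B)$ for all $B$. Let $NA$ denote $N$ copies of $A$. Replacing one copy at a time gives $c(NA+B)=c(NA'+B)$ for all $N$ and $B$.

Fix $y,z\in X$ and neighborhoods $U,U'$ of them. Apply Lemma 2 to $NA$ and $NA'$, with $\varepsilon=0$ and with $E$ consisting of $y$, $z$ and the points of $A$ and $A'$. Since $\delta_{NA,NA'}=\delta_{A,A'}$, letting $N\to\infty$ yields $\inf_U\delta_{A,A'}\le\sup_{U'}\delta_{A,A'}$. Shrinking the neighborhoods gives $\delta_{A,A'}(y)\le\delta_{A,A'}(z)$, and $y,z$ were arbitrary. □

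Next, we show that a summary of low dimension must confuse two clusters with different costs. Given an integer $k$ with $1\le k\le\rho$, fix points $x_1,\dots,x_k$ and $y_1,\dots,y_k$ such that $G=(R(x_i,y_j))$ is nonsingular. Put $y_0=o$ and
$$\tau(x)=\big(F(x,y_j)-F(x,y_0)\big)_{j=1}^k,\qquad\tau(A)=\sum_{x\in A}\tau(x).$$
The vectors $\tau(x_i)-\tau(o)$ are the rows of $G$, so they span $\mathbb R^k$. Moreover,
$$\big(\delta_{A,A'}(y_j)-\delta_{A,A'}(y_0)\big)_{j=1}^k=\frac{\tau(A)-\tau(A')}{n}.\tag{6}$$
We use the Borsuk–Ulam theorem: a continuous map from the boundary of a centered cube or ball in $\mathbb R^k$ into $\mathbb R^{k-1}$ takes the same value at some pair of points $s,-s$.

**Lemma 4.** *Let $X$ be path-connected and let $k\le\rho$ be a positive integer. There are a compact set $E\supset\{y_0,\dots,y_k\}$ and $\kappa>0$ with the following property. For every $n\ge k(2k+1)$ and every continuous $\sigma:E^n\to\mathbb R^{k-1}$, there are $A,A'\in E^n$ and $j\in\{1,\dots,k\}$ with*
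$$\sigma(A)=\sigma(A'),\qquad\delta_{A,A'}(y_j)-\delta_{A,A'}(y_0)\ge\kappa.$$

*Proof:* Let $E$ be a union of paths joining $o$ to all the $x_i$ and $y_j$. Choose $p_i,p_i'\in E$ for $1\le i\le k$ so that the vectors $f_i=\tau(p_i')-\tau(p_i)$ maximize $|\det(f_1,\dots,f_k)|$. These vectors form a basis. Let $\|\cdot\|_*$ be the maximum norm in this basis. By Cramer's rule and maximality,
$$\|\tau(x)-\tau(x')\|_*\le1\qquad\text{for all }x,x'\in E.\tag{7}$$

Let $N=\lfloor n/k\rfloor\ge2k+1$, and let $\gamma_i:[0,1]\to E$ be a path from $p_i$ to $p_i'$. Extend it by constants to all of $\mathbb R$. For $t\in[0,N]$, consider the block
$$B_i(t)=\big(\gamma_i(t),\gamma_i(t-1),\dots,\gamma_i(t-N+1)\big).$$
As $t$ grows, its points move from $p_i$ to $p_i'$ one after another. With $\theta=t-\lfloor t\rfloor$, we have
$$\tau(B_i(t))=N\tau(p_i)+tf_i+\big[\tau(\gamma_i(\theta))-(1-\theta)\tau(p_i)-\theta\tau(p_i')\big].$$
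By Inequality (7), the bracket has norm at most 1.

For $s\in[-1,1]^k$, let $A(s)\in E^n$ consist of the blocks $B_i(N(1+s_i)/2)$ followed by $n-kN$ copies of $o$. It depends continuously on $s$, and
$$\Big\|\tau(A(s))-\tau(A(-s))-N\sum_is_if_i\Big\|_*\le2k.$$
The Borsuk–Ulam theorem gives $s$ on the boundary of the cube with $\sigma(A(s))=\sigma(A(-s))$. For this pair, the vector in Equation (6) has norm at least
$$\frac{N-2k}{n}\ge\frac{N-2k}{k(N+1)}\ge\frac1{k(2k+2)}.$$
By equivalence of norms, one of its standard coordinates has absolute value at least some $\kappa>0$ that is independent of $n$ and $\sigma$. Exchanging the two clusters if necessary makes this coordinate positive. □

We can now state the main theorem.

**Theorem 1.** *Let $F$ be a distance function on a path-connected metric space $X$, and let $r\ge0$ be an integer. The following are equivalent.*

*(i) $F$ is a K-means distance with $r$ features.*

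*(ii) For every compact $E\subset X$ and every $\varepsilon>0$, there are arbitrarily large $n$ for which some $r$-dimensional $n$-point summary on $E$ has error at most $\varepsilon$.*

*If the cost of every cluster has a minimizer, they are also equivalent to each of the following.*

*(iii) Some centroid rule is computed by an $r$-dimensional $n$-point summary on $X$ for every $n$.*

*(iv) Some centroid rule is computed by an $r$-dimensional $n$-point summary on $X$ for one value $n\ge(r+1)(2r+3)$.*

*Proof:* We first prove sufficiency of (i). Take $\sigma(A)=\sum_{x\in A}Tx$. By Equation (2), the data $n$, $\sigma(A)$ and $B$ determine $J_{A+B}$ up to an additive constant. They therefore determine the excess of every point, which gives (ii). If minimizers exist, fix an element of each set of minimizers, depending only on that set. This defines a centroid rule computed by $\sigma$, which gives (iii). Clearly (iii) implies (iv).

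For necessity, suppose that (i) fails. By Lemma 1, we may apply Lemma 4 with $k=r+1$, obtaining $E$ and $\kappa$. An $r$-dimensional summary of $n\ge(r+1)(2r+3)$ points then confuses two clusters for which $\delta_{A,A'}$ is not constant. By Lemma 3, it cannot compute a centroid rule. So (iv) fails.

It remains to show that (ii) fails. By compactness of $E$, each $y_j$ has a neighborhood $U_j$ such that
$$|F(x,w)-F(x,y_j)|\le\kappa/8\qquad\text{for all }x\in E,\ w\in U_j.$$
Let $\Gamma$ be the largest of the constants of Lemma 2 for the pairs $(y_j,y_0)$ and these neighborhoods. Consider an $r$-dimensional $n$-point summary on $E$ with $n\ge k(2k+1)$ and error at most $\varepsilon\le1$. Take $A,A',j$ from Lemma 4. For every $B$, the decoder returns the same point for $A$ and $A'$, so Lemma 2 applies. It gives
$$\kappa/2\le\inf_{U_j}\delta_{A,A'}-\sup_{U_0}\delta_{A,A'}\le\Gamma(\sqrt\varepsilon+1/n).$$
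This is impossible when $\varepsilon$ is small and $n$ is large. □

**Remark:** A nonlinear summary therefore never needs fewer coordinates than the best sum of features, if it is to work for all cluster sizes. With fewer than $\rho$ coordinates, the error on some compact set stays above a positive constant for all large $n$. □

The next theorem describes the distances that are as cheap as those of [19]. We use invariance of domain: a continuous injection of a nonempty open subset of $\mathbb R^d$ into $\mathbb R^r$ has $r\ge d$, and is a homeomorphism onto an open set if $r=d$.

**Theorem 2.** *Let $X\subset\mathbb R^d$ be open and connected, and let $F$ be a distance function for which the cost of every cluster has a minimizer. Then $\rho\ge d$. Moreover, some centroid rule has $d$-dimensional summaries for all $n$ if and only if*
$$F(x,y)=D_\phi(Tx,Ty),$$
*where $T$ is a homeomorphism of $X$ onto an open convex subset of $\mathbb R^d$ and $\phi$ is differentiable and strictly convex on that set. In this case, the only centroid of $C$ is $T^{-1}\big(\frac1{|C|}\sum_{x\in C}Tx\big)$.*

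*Proof:* Suppose that $\rho<\infty$, and use Lemma 1 with $r=\rho$. If $Tx=Tx'$, then $F(x,\cdot)-F(x',\cdot)$ is constant. It is nonpositive at $x$ and nonnegative at $x'$, so $F(x,x')=0$ and $x=x'$. Thus $T$ is injective, and in the same way so is $\eta$. Invariance of domain gives $\rho\ge d$.

A function $D_\phi(Tx,Ty)$ has $d$ features, so sufficiency follows from Theorem 1. For necessity, Theorem 1 gives $\rho=d$. Then $T$ and $\eta$ are homeomorphisms onto open sets. Since $F\ge0$ and $F$ vanishes on the diagonal, Equations (1) and (2) give
$$\langle\eta(y),Ty'-Ty\rangle\le\Phi(Ty')-\Phi(Ty)\le\langle\eta(y'),Ty'-Ty\rangle,$$
$$\langle Ty,\eta(y')-\eta(y)\rangle\le b(y')-b(y)\le\langle Ty',\eta(y')-\eta(y)\rangle.$$
By continuity, $\Phi$ is differentiable at $Ty$ with gradient $\eta(y)$, and $\psi=b\circ\eta^{-1}$ is differentiable at $\eta(y)$ with gradient $Ty$.

Let $\bar u$ be the average of $T$ over a cluster $C$. Up to a constant, $J_C(y)/|C|$ equals $\psi(\eta(y))-\langle\bar u,\eta(y)\rangle$. Since $\eta(X)$ is open, any minimizer $y$ satisfies $Ty=\bar u$. In particular, the open set $T(X)$ is closed under midpoints, so it is convex. Let $\phi$ be the restriction of $\Phi$ to $T(X)$. It is strictly convex because $F>0$ off the diagonal. □

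We now recover the theorem of [19], including the distances that vanish at some points off the diagonal.

**Corollary 1.** *Let $F:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be continuous with $F(x,x)=0$. If the mean minimizes the cost of every cluster, then $F=D_\phi$ for a differentiable convex $\phi$.*

*Proof:* The function $\tilde F(x,y)=F(x,y)+\|x-y\|^2$ satisfies Definition 1. The mean is a centroid rule for it, computed by the sum of the points. By Theorem 2, $\tilde F(x,y)=D_{\tilde\phi}(Tx,Ty)$, and $T$ preserves midpoints. Being continuous, $T$ is affine. Hence $F=D_\phi$ with $\phi=\tilde\phi\circ T-\|\cdot\|^2$, and $\phi$ is convex because $F\ge0$. □

**Example 1.** *On the unit sphere of $\mathbb R^d$, $d\ge2$, the cosine distance $1-\langle x,y\rangle$ has $R(x,y)=-\langle x-o,y-o\rangle$. So $\rho=d$, and spherical K-means needs $d$ numbers per cluster, although its centroids have only $d-1$ degrees of freedom.*

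**Example 2.** *The distance $\|x-y\|^4$ on $\mathbb R^d$ does not fit K-means with the mean. Its centroids can be maintained with $d(d+5)/2$ real numbers, and with no fewer.*

**Remark:** Taking $o=0$, we have
$$R(x,y)=-4\|x\|^2\langle x,y\rangle+\big(4\langle x,y\rangle^2+2\|x\|^2\|y\|^2\big)-4\|y\|^2\langle x,y\rangle.$$
The three terms have different degrees in $x$ and different degrees in $y$, so their ranks add. The outer terms have rank $d$. The middle term is a positive definite bilinear form evaluated at the symmetric matrices $xx^t$ and $yy^t$, so it has rank $d(d+1)/2$. □

**Example 3.** *For $d\ge2$, a distance function on $\mathbb R^d$ that depends only on $\|x-y\|$ has finite rank if and only if it is a polynomial in $\|x-y\|^2$.*

**Remark:** Write $F(x,y)=f(x-y)$. Finite rank means that the translates of $f$ span a space of finite dimension. A continuous function with this property is a finite sum $\sum_jp_j(u)e^{\langle\lambda_j,u\rangle}$, with nonzero polynomials $p_j$ and distinct $\lambda_j\in\mathbb C^d$ [9]. This representation is unique, so rotations permute the $\lambda_j$. The rotation group is connected, so it fixes each $\lambda_j$, and hence $\lambda_j=0$. Thus $f$ is a radial polynomial. The converse is clear. In particular, the Huber loss and the powers $\|x-y\|^p$ with $p>0$ not an even integer have no continuous summaries of bounded dimension, even asymptotically. □

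## 3. The Size of a Summary

In this section, we sharpen the lower bound for a given cluster size, and then remove the continuity assumption on the summary.

### 3.1 The Summary Size and the Cluster Size

Under a mild regularity condition, the threshold in Theorem 1(iv) drops to $n=r+1$.

**Theorem 3.** *Let $X\subset\mathbb R^d$ be open and connected, and let $F$ be a distance function such that $F(\cdot,y)$ is locally Lipschitz for each $y$. If an $r$-dimensional $n$-point summary on $X$ computes a centroid rule, then $r\ge\min(\rho,n)$.*

*Proof:* Suppose that $k=r+1\le\min(\rho,n)$, and define $\tau$ as before. On each line segment in $X$, the map $\tau$ is Lipschitz, so it is the integral of its derivative. These derivatives span $\mathbb R^k$. Otherwise, a nonzero linear functional of $\tau$ would be constant on every segment, and hence on $X$.

Choose points $p_i$ and directions $v_i$, $1\le i\le k$, such that the derivatives $f_i=\frac{d}{dt}\tau(p_i+tv_i)\big|_{t=0}$ exist and are independent. For small $s\in\mathbb R^k$, let $A(s)$ consist of the points $p_i+s_iv_i$ and $n-k$ copies of $o$. Then
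$$\tau(A(s))-\tau(A(-s))=2\sum_is_if_i+o(\|s\|),$$
which is nonzero on a small sphere. By the Borsuk–Ulam theorem, $\sigma(A(s))=\sigma(A(-s))$ for some $s$ on that sphere. Equation (6) now contradicts Lemma 3. □

If minimizers exist, then $\min(\rho,nd)$ numbers suffice for some rule: we store either the feature sum or the data. So the bound of Theorem 3 is exact when $d=1$.

**Example 4.** *For $F(x,y)=\|x-y\|$ on $\mathbb R^d$, every $r$-dimensional $n$-point summary that computes a centroid rule has $r\ge nd$.*

**Remark:** If a point has different multiplicities in $A$ and $A'$, then $\delta_{A,A'}$ is not differentiable there, so it is not constant. By Lemma 3, $\sigma$ is injective on a product of $n$ disjoint balls, and invariance of domain applies. □

### 3.2 The Summary Size and the Accuracy

Here, $\sigma$ is an arbitrary deterministic map. Let $\beta(\varepsilon)$ be the least integer $\beta$ such that, for every $n$, some $n$-point summary on $X$ takes at most $2^\beta$ values and has error at most $\varepsilon$.

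**Theorem 4.** *Let $F$ be a distance function on a compact metric space $X$. For every integer $k\le\rho$, as $\varepsilon\to0$,*
$$\beta(\varepsilon)\ge\frac k2\log_2\frac1\varepsilon-O(1).$$
*If $\rho<\infty$, then*
$$\beta(\varepsilon)\le\rho\log_2\frac1\varepsilon+O(1).$$
*The constants depend on $F$ and $k$. In particular, $\beta(\varepsilon)=O(\log\frac1\varepsilon)$ if and only if $F$ is a K-means distance with finitely many features.*

*Proof:* We begin with the upper bound. In Equation (2), the maps $T,\eta:X\to\mathbb R^\rho$ are bounded. Round the average of $T$ over $A$ to a grid whose mesh is a small multiple of $\varepsilon$. There are $O(\varepsilon^{-\rho})$ possible results. Each determines $J_{A+B}$, up to an additive constant, with uniform error at most $n\varepsilon/2$. A minimizer of this approximation has excess at most $\varepsilon$.

For the lower bound, let $k\ge1$ and take $x_i,y_j,G$ as in Section 2. Put $f_i=F(x_i,\cdot)-F(o,\cdot)$, so that $f_i(y_j)-f_i(y_0)=G_{ij}$. Since $G$ is nonsingular, there is $\kappa>0$ with
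$$\max_j\Big|\sum_iv_iG_{ij}\Big|\ge\kappa\|v\|_1\qquad\text{for all }v\in\mathbb R^k.$$
Choose neighborhoods $U_j$ of $y_j$, $0\le j\le k$, on which $|f_i-f_i(y_j)|\le\kappa/4$ for every $i$. Let $\Gamma$ be the largest constant of Lemma 2 for $E=X$ and the pairs $(y_j,y_0)$.

Given $\varepsilon\in(0,1]$ and an integer $N\ge1$, take $n\ge\varepsilon^{-1/2}$ divisible by $kN$. For $u\in\frac1{kN}\{0,\dots,N-1\}^k$, let $A_u$ contain $nu_i$ copies of each $x_i$, with copies of $o$ in the remaining places. Then
$$\delta_{A_u,A_{u'}}=\sum_i(u_i-u_i')f_i.$$
Suppose that a summary with error at most $\varepsilon$ takes the same value at $A_u$ and $A_{u'}$, where $u\ne u'$. After exchanging $u$ and $u'$ if necessary, some $j$ satisfies
$$\frac{\kappa}{2kN}\le\frac\kappa2\|u-u'\|_1\le\inf_{U_j}\delta_{A_u,A_{u'}}-\sup_{U_0}\delta_{A_u,A_{u'}}\le2\Gamma\sqrt\varepsilon,$$
where the last step is Lemma 2. Hence, for every $N<\kappa/(4k\Gamma\sqrt\varepsilon)$, the summary takes at least $N^k$ values. This proves the lower bound. If $\rho=\infty$, then $k$ is arbitrary, so $\beta(\varepsilon)/\log_2\frac1\varepsilon\to\infty$. □

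Neither constant in Theorem 4 can be improved.

**Example 5.** *For $\|x-y\|^2$ on $[0,1]^d$, we have $\rho=d$ and $\beta(\varepsilon)=\frac d2\log_2\frac1\varepsilon+O(1)$.*

**Remark:** The excess of a point is its squared distance from the mean. So it is enough to store the mean of $A$ to accuracy $\sqrt\varepsilon$. □

**Example 6.** *For the zero-one distance on $\{0,\dots,k\}$, we have $\rho=k$ and $\beta(\varepsilon)=k\log_2\frac1\varepsilon+O(1)$.*

**Remark:** With $o=0$, the matrix $(-R(i,j))_{i,j\ge1}$ is the identity plus the all-ones matrix, so $\rho=k$.

Let $A,A'$ have $n$ points and even multiplicities, and suppose that some relative frequency differs between them by at least $t>0$. Then there are labels $i,j$ such that the multiplicity of $i$ minus that of $j$ equals $D$ in $A$ and $D'$ in $A'$, with $D-D'\ge tn$. Let $B$ contain $3n$ copies of $j$ and $3n-(D+D')/2$ copies of $i$. Label $i$ is most frequent in $A+B$, and label $j$ is most frequent in $A'+B$, each by a margin of at least $tn/2$. Both clusters have at most $8n$ points, so any common output has excess at least $t/16$ for one of them.

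A summary with error at most $\varepsilon$ must therefore separate frequency vectors on a grid of mesh $O(\varepsilon)$. For large $n$, this takes $\Omega(\varepsilon^{-k})$ values. □

## 4. Related Work

We review the results closest to ours and indicate which tools are borrowed.

First, the characterization of losses minimized by the mean goes back to Savage [18]. Banerjee, Guo and Wang [3] proved it for smooth losses on $\mathbb R^d$, and Wu et al. [19] gave the form for K-means from which we start. Abernethy and Frongillo [1] and Frongillo and Kash [10] treated expectations of a given feature map, the latter without differentiability. Corollary 1 is thus essentially known, and is included to show that our theorem contains the earlier one. In these works, the optimal value is prescribed through an expectation. In Theorem 1 the features, their number and the additivity of the summary are all conclusions. The construction of $\Phi$ in Lemma 1 is the standard one from this literature; see [11].

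Second, the class in Theorem 2 has been reached from other hypotheses. Its centroids are the quasi-arithmetic means, axiomatized on the line by Kolmogorov [14]. Heskes [13] characterizes Bregman divergences up to a change of variables by the existence of a bias-variance decomposition. Chodrow [6] characterizes Bregman divergences by the agreement of two measures of information. Neither of these two papers concerns summaries or the distances of higher rank.

Third, Theorem 1 is analogous to the Darmois–Koopman–Pitman theorem, which says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. See Koopman [15], and Barndorff-Nielsen and Pedersen [4] for continuous statistics. A sufficient statistic determines the whole likelihood up to a factor, whereas our summaries need only yield one minimizer, or one approximate minimizer, after more data arrive. Lemma 2 bridges this difference. Once Lemma 3 is available, the local dimension count in Theorem 3 follows the classical argument for sufficient statistics.

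Finally, summaries of clusters are used in BIRCH [20], and mergeable summaries are studied in general by Agarwal et al. [2]. Munro and Paterson [16] proved that exact one-pass computation of the median needs linear storage in a comparison model; Example 4 is a counterpart for continuous summaries. Comparing two inputs through all their continuations is the idea of Nerode [17]. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [8]. The basis of maximal determinant in Lemma 4 is Auerbach's classical device; see [7], and see [12] for its use with low-rank matrices. The facts on convex functions that we use can be found in [5].

## 5. Conclusions

In this paper, we replaced the assumption that the centroid is the mean by the requirement that it can be maintained in a small summary. For distance functions on path-connected spaces, continuous summaries of dimension $r$ give asymptotically optimal centroids exactly when the distance is a K-means distance with $r$ features. On compact spaces, finitely many features are also necessary and sufficient for reaching accuracy $\varepsilon$ with $O(\log\frac1\varepsilon)$ bits. Two questions remain open here. We do not know whether $n=r+1$ suffices in Theorem 1(iv) for merely continuous distances, and Theorem 4 does not cover randomized summaries.

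## References

[1] J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. In *Proc. of COLT*, 2012.

[2] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[3] A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7):2664–2669, 2005.

[4] O. Barndorff-Nielsen and K. Pedersen. Sufficient data reduction and exponential families. *Mathematica Scandinavica*, 22:197–202, 1968.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] P. Chodrow. Equivalence of informations characterizes Bregman divergences. arXiv:2501.02104, 2025.

[7] M. Day. Polygons circumscribed about closed convex curves. *Transactions of the AMS*, 62:315–319, 1947.

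[8] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

[9] M. Engert. Finite dimensional translation invariant subspaces. *Pacific Journal of Mathematics*, 32:333–343, 1970.

[10] R. Frongillo and I. Kash. Vector-valued property elicitation. In *Proc. of COLT*, 2015.

[11] R. Frongillo and I. Kash. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

[12] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

[13] T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581, 2025.

[14] A. Kolmogorov. Sur la notion de la moyenne. *Atti della Accademia Nazionale dei Lincei*, 12:388–391, 1930.

[15] B. Koopman. On distributions admitting a sufficient statistic. *Transactions of the AMS*, 39:399–409, 1936.

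[16] J. Munro and M. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.

[17] A. Nerode. Linear automaton transformations. *Proceedings of the AMS*, 9:541–544, 1958.

[18] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

[19] J. Wu, H. Xiong, J. Chen, and W. Zhou. A generalization of proximity functions for K-means. In *Proc. of the 7th IEEE ICDM*, 2007.

[20] T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An efficient data clustering method for very large databases. In *Proc. of ACM SIGMOD*, 1996.
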